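\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Rare Eclipse Problem for Ellipsoids}
\newtheorem*{steiner}{Conic Steiner Formula}
\newtheorem*{crofton}{Conic Crofton Formula}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\title{The rare eclipse problem for ellipsoids, up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random linear measurements keep two ellipsoids disjoint.
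Bandeira, Mixon and Recht gave a sufficient number for well-separated ellipsoids and asked for a formula for the phase transition.
We give such a formula, in terms of the eigenvalues of a one-parameter family of matrices.
It is within $1$ of the statistical dimension of the difference cone for every pair of disjoint ellipsoids.
A second formula in the same eigenvalues gives the least projection dimension with failure probability at most $\eta$.
Its error is at most an absolute additive constant, uniformly over the ellipsoids, the ambient dimension and $\eta\in(0,1/2]$.
\end{abstract}

\maketitle

\section{Introduction}

A projection that is used only for classification need not preserve distances.
It only has to keep the classes apart.
Bandeira, Mixon and Recht~\cite{BMR} made this precise by modeling classes as convex bodies and asking when their images under a random projection stay disjoint.
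Their main theorem gives a sufficient projection dimension for two ellipsoids.
It applies only if the ellipsoids are separated along the line through their centers, and their experiments show that it can be far from the truth even then.
They left the following question open:

\begin{quote}
Can the projection dimension at which two ellipsoids separate be read off from their centers and shape matrices?
\end{quote}

We show that it can, with no assumption on eccentricity, rank, orientation or distance.
Section~2 fixes the model and reviews earlier work.
Section~3 contains the two main results.
Theorem~\ref{thm.transition} locates the phase transition to within one measurement.
Theorem~\ref{thm.eclipse} gives the optimal projection dimension to within an absolute number of measurements, however rare the eclipse is required to be.
In Section~4 we deduce the theorem of~\cite{BMR} and compare the two on examples.
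Section~5 lists open questions, and the proofs are collected in an appendix.

\section{The Model and Related Work}

Let $N=n+1\geq2$ and let $\cB$ be the Euclidean unit ball in $\R^N$.
Our classes are disjoint ellipsoids
\[
S_i=c_i+A_i\cB,\qquad i=1,2,
\]
where each $A_i$ is symmetric and positive semidefinite.
Put $d:=c_1-c_2$, $\zeta:=\|d\|$ and $e:=d/\zeta$.
Throughout, $P$ is an $M\times N$ matrix with iid $\mathcal N(0,1)$ entries, and $g$ is a standard Gaussian vector in $\R^N$ with law $\gamma$.

\begin{problem}
Given $\eta>0$, determine the least integer $M=M(\eta)\geq1$ for which $\Pr(PS_1\cap PS_2\neq\emptyset)\leq\eta$.
\end{problem}

Let $\cC$ be the cone generated by $S_1-S_2$, and let $w_\cap:=\E\sup\{\langle g,x\rangle:x\in\cC,\ \|x\|=1\}$ be its Gaussian width.
By work of Amelunxen, Lotz, McCoy and Tropp~\cite{ALMT}, the eclipse probability falls from near $1$ to near $0$ around $M=w_\cap^2$, and for two balls $w_\cap^2$ is known up to a bounded error.
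For ellipsoids, Theorem~3.5 of~\cite{BMR} states that
\begin{equation}\label{eq.bmr}
w_\cap\leq\frac{\|A_1\|_F+\|A_2\|_F}{\zeta-\|A_1e\|-\|A_2e\|}+\frac1{\sqrt{2\pi}}
\qquad\text{if }\zeta>\|A_1e\|+\|A_2e\|.
\end{equation}
Later work gives sufficient conditions for quantized embeddings~\cite{CXJ} and in terms of the margin~\cite{MLN}.
There are also central limit theorems for the transition of a general cone~\cite{GNP,Kab}.
These take the mean and variance of the cone's intrinsic volumes as input.

The closest formulas that we know concern a single ellipsoid.
Larsen, Fort, Becker and Ganguli~\cite{LFBG} give $\sum_jr_j^2/(R^2+r_j^2)$ as an approximate lower bound on the squared width of an ellipsoid with semiaxes $r_j$ seen from distance $R$.
Sums of this kind also govern the asymptotics of sketched pseudoinverses~\cite{LPJBT}, and cones over ellipsoids appear in the replica calculations of~\cite{CLS}.
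The Euclidean intrinsic volumes of an ellipsoid are written as one-dimensional integrals in~\cite{GSZ}.
We are not aware of an earlier determination of the transition for two general ellipsoids.

Several of our tools are borrowed.
The matrices $A_1^2/t+A_2^2/(1-t)$ come from the contact function of Perram and Wertheim~\cite{PW} and from ellipsoidal calculus~\cite{KV}.
Takemura and Kuriki~\cite{TK} computed intrinsic volumes of smooth cones through the Jacobian of the Moreau decomposition.
Goldstein, Nourdin and Peccati~\cite{GNP} related their variance to the mean projection of $g$ onto the cone.
Our use of a median level set is the one-parameter case of the idea behind Gromov's waist inequality~\cite{Gro}.
We also use the log-concavity of conic intrinsic volumes, recently proved by Fu and Wang~\cite{FW}.

\section{Theoretical Results}

Let $\cK\subseteq\R^N$ be a closed convex cone that is not a subspace.
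Write $\cK^*$ for its polar and $\Pi_\cK$ for the nearest-point projection, and set
\[
F_\cK(g):=\|\Pi_\cK g\|^2=\dist^2(g,\cK^*),
\qquad
T_\cK(M):=\Pr\big(\operatorname{Null}(P)\cap\cK\neq\{0\}\big),
\]
with $T_\cK(M):=1$ for $M\leq0$.
The eclipse probability is $T_\cC(M)$.
The conic intrinsic volumes $v_0(\cK),\dots,v_N(\cK)$ are the law of a random variable $V_\cK$, whose mean $\delta(\cK)$ is the \emph{statistical dimension}.
The following two facts can be found in~\cite{MT} and~\cite{ALMT}, respectively.

\begin{steiner}
$F_\cK(g)$ is distributed as a chi-squared variable with $V_\cK$ degrees of freedom.
In particular, $\delta(\cK)=\E F_\cK$, and for $z>0$,
\[
\E z^{V_\cK}=\E e^{\beta F_\cK},\qquad\text{where }\beta:=(1-z^{-2})/2.
\]
\end{steiner}

\begin{crofton}
For $M\geq0$, we have $T_\cK(M)=2\big(v_{M+1}(\cK)+v_{M+3}(\cK)+\cdots\big)$.
\end{crofton}

We keep this meaning of $\beta$ throughout.
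Section~10 of~\cite{ALMT} also shows that $w_\cap^2\leq\delta(\cC)\leq w_\cap^2+1$.

\subsection{The case of an elliptic cone}

For $a\in[0,\infty)^n$, put $D:=\operatorname{diag}(a)$, and let $\cE_a$ be the cone generated by $\{(1,Du):\|u\|\leq1\}$.
With $p_j:=a_j^2/(1+a_j^2)$, define
\[
\Delta_a:=\sum_{j=1}^np_j,\qquad
\sigma_a^2:=\sum_{j=1}^np_j(1-p_j),\qquad
G_a(z):=\prod_{j=1}^n(1-p_j+p_jz^2)^{1/2},
\]
and
\[
B_a(m):=\int_0^1\frac{z^{m-1}}{G_a(z)}\,dz\bigg/\int_0^\infty\frac{z^{m-1}}{G_a(z)}\,dz\qquad(m>0).
\]
We set $B_a(m):=0$ if the denominator diverges, and $B_a(0):=1$.
The function $B_a$ is nonincreasing.
When the $a_j$ are equal, it is a regularized incomplete beta function.

\begin{proposition}\label{prop.elliptic}
Let $a\in(0,\infty)^n$ and $\cE=\cE_a$.
\begin{itemize}
\item[(a)] $B_a(M)\leq T_\cE(M)\leq B_a(M-1)$ for every integer $M\geq1$.
\item[(b)] $0\leq\log_z\E z^{V_\cE}-\log_zG_a(z)\leq1$ for $0<z\neq1$, and $0\leq\delta(\cE)-\Delta_a\leq1$.
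\item[(c)] $\E\|\Pi_\cE g\|\leq\sqrt{\Delta_a}+1/\sqrt{2\pi}$ and $\big|\,\|\E\Pi_\cE g\|-\sigma_a\big|\leq2$.
\end{itemize}
\end{proposition}

If $A_1$ and $A_2$ are proportional and invertible, then $S_1-S_2$ is an ellipsoid and $\cC$ is a rotation of some $\cE_a$.
Part~(a) then leaves at most two candidates for $M(\eta)$.

\subsection{The case of two ellipsoids}

In general, $S_1-S_2$ is not an ellipsoid.
For $t\in(0,1)$, let
\[
\Sigma_t:=\frac{A_1^2}{t}+\frac{A_2^2}{1-t},\qquad W_t:=\Sigma_t-dd^\top,
\]
and let $\lambda_0(t)\leq\dots\leq\lambda_n(t)$ be the eigenvalues of $W_t$.
Since $W_t$ is positive semidefinite on $d^\perp$, only $\lambda_0(t)$ can be negative.
Let $J:=\{t\in(0,1):\lambda_0(t)<0\}$.
This set is nonempty, because a strictly separating direction $y$ satisfies $|\langle y,d\rangle|>\|A_1y\|+\|A_2y\|$, and
\begin{equation}\label{eq.inf}
\big(\|A_1y\|+\|A_2y\|\big)^2=\inf_{0<t<1}y^\top\Sigma_ty.
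\end{equation}
For $t\in J$, put $a_j(t)^2:=\lambda_j(t)/|\lambda_0(t)|$, and write $\Delta_t,\sigma_t,G_t,B_t$ for the quantities above at $a=a(t)$.

\begin{theorem}\label{thm.transition}
For any two disjoint ellipsoids, let
\[
\Delta:=\inf_{t\in J}\Delta_t=\inf_{t\in J}\ \sum_{j=1}^{N-1}\frac{\lambda_j(t)}{\lambda_j(t)-\lambda_0(t)}.
\]
Then
\[
|\delta(\cC)-\Delta|\leq1,\qquad
\Delta-2\leq w_\cap^2\leq\Delta+1,\qquad
w_\cap\leq\sqrt\Delta+\frac1{\sqrt{2\pi}}.
\]
Moreover, $\big|\log_z\E z^{V_\cC}-\inf_{t\in J}\log_zG_t(z)\big|\leq1$ for every $0<z\neq1$.
\end{theorem}

This answers the question in~\cite{BMR}.
The location of the transition does not determine $M(\eta)$, which can be much larger when $\eta$ is small.
The next result does.

\begin{theorem}\label{thm.eclipse}
There is an absolute constant $C_0$ with the following property.
For any two disjoint ellipsoids, let $B(m):=\inf_{t\in J}B_t(m)$.
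Then
\[
B(M+C_0)\leq\Pr(PS_1\cap PS_2\neq\emptyset)\leq B(M-1),
\]
where the upper bound holds for all $M\geq1$ and the lower bound holds whenever the probability is at most $1/2$.
Consequently, with $m(\eta):=\inf\{m>0:B(m)\leq\eta\}$,
\[
m(\eta)-C_0\leq M(\eta)\leq m(\eta)+2\qquad\text{for all }0<\eta\leq1/2.
\]
\end{theorem}

Here is the idea of the proofs.
The cone $\cC$ is an intersection of elliptic cones $\cC_t$ with parameters $a(t)$, which gives the upper bounds.
The difficulty in the lower bounds is that a separating hyperplane may use a value of $t$ that depends on the random projection.
We show that this freedom is worth very little.
The difference $F_{\cC_t}-F_\cC$ vanishes to second order on a set which, for a suitable $t$, bisects Gaussian space.
By isoperimetry, it is then dominated by a chi-squared variable with one degree of freedom, and this gives Theorem~\ref{thm.transition}.
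For Theorem~\ref{thm.eclipse}, we write $T_{\cC_t}-T_\cC$ as a mixture of laws of Bernoulli sums.
These laws are spread out, so the discrepancy cannot pile up at one value of $M$.

\subsection{The case of multiple ellipsoids}

Applying Theorem~\ref{thm.eclipse} to each pair, together with the union bound, gives a two-sided estimate for many classes.

\begin{corollary}
Take $K\geq2$ pairwise disjoint ellipsoids, and let $m_{ij}$ be the function $m$ of the pair $(i,j)$.
For $0<\eta\leq1/2$, the least $M$ for which their images are pairwise disjoint with probability at least $1-\eta$ satisfies
\[
\max_{i<j}m_{ij}(\eta)-C_0\leq M\leq\max_{i<j}m_{ij}\Big(\eta\big/\tbinom K2\Big)+2.
\]
\end{corollary}

\section{The spectral formula versus the Frobenius bound}

We first check that Theorem~\ref{thm.transition} implies~\eqref{eq.bmr}, with the same constants.

\begin{lemma}
If $\zeta>\|A_1e\|+\|A_2e\|$, then $\sqrt\Delta\leq(\|A_1\|_F+\|A_2\|_F)/(\zeta-\|A_1e\|-\|A_2e\|)$.
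\end{lemma}

\begin{proof}
Let $R$ exceed the right-hand side. Then
\[
\inf_{0<t<1}\big(\Tr\Sigma_t+R^2e^\top\Sigma_te\big)
=\Big(\sum_{i=1}^2\sqrt{\|A_i\|_F^2+R^2\|A_ie\|^2}\Big)^2
\leq\Big(\sum_{i=1}^2\big(\|A_i\|_F+R\|A_ie\|\big)\Big)^2<R^2\zeta^2.
\]
So some $t$ satisfies $\Tr\Sigma_t<-R^2e^\top W_te\leq-R^2\lambda_0(t)$, and this $t$ lies in $J$.
Since $W_t\preceq\Sigma_t$, we get $\Delta_t\leq\sum_{j\geq1}\lambda_j/|\lambda_0|\leq\Tr\Sigma_t/|\lambda_0|<R^2$.
\end{proof}

For balls of radii $r_1$ and $r_2$, the formula gives $\Delta=(N-1)(r_1+r_2)^2/\zeta^2$.
This stays accurate as the balls approach each other, while the right-hand side of~\eqref{eq.bmr} diverges.

Now suppose that $A_1e=A_2e=0$, as in the second experiment in Figure~4 of~\cite{BMR}.
Then
\[
\Delta=\inf_{0<t<1}\Tr\big[\Sigma_t(\Sigma_t+\zeta^2I)^{-1}\big].
\]
Each eigenvalue contributes less than $1$, however large it is.
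For two parallel segments of half-length $L$, we get $\Delta=4L^2/(4L^2+\zeta^2)<1$, whereas the square of the bound~\eqref{eq.bmr} exceeds $4L^2/\zeta^2$.
So~\eqref{eq.bmr} can lose an arbitrarily large factor even when its hypothesis holds.

\section{Future work}

Our proof gives no useful value for $C_0$, although Proposition~\ref{prop.elliptic} needs no shift at all in its lower bound.
It would be good to know the best constant.
For $K$ classes, the gap between $\eta$ and $\eta/\binom K2$ depends on how the pairs are correlated, and we have not closed it.

\section{Appendix: Proofs}

Write $U_\cK(k):=\Pr(V_\cK\geq k)$ for $k\in\mathbb Z$.
The Crofton formula gives
\begin{equation}\label{eq.crofton}
U_\cK(k)=\frac{T_\cK(k-1)+T_\cK(k)}2,
\qquad
\E z^{V_\cK}=\frac{1+z}2+\frac{z^2-1}2\sum_{M\geq1}T_\cK(M)z^{M-1}.
\end{equation}
In particular, $U_\cK(M+1)\leq T_\cK(M)\leq U_\cK(M)$, and $U_\cK$ increases with $\cK$.
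We use three more known results.
\begin{itemize}
\item \emph{Isoperimetry}~\cite{BL}. Let $\mu$ be a probability measure with density $e^{-\varphi}$, where $\varphi-\|\cdot\|^2/(2L^2)$ is convex. If $\mu(E)\geq1/2$, then $\mu\{\dist(\cdot,E)>r\}\leq\Pr(L\xi>r)$ for $r\geq0$, where $\xi\sim\mathcal N(0,1)$.
\item \emph{Talagrand's inequality}~\cite{Tal}. For closed $E\subseteq\R^N$, we have $\E\dist^2(g,E)\leq2\log(1/\gamma(E))$.
\item \emph{Log-concavity}~\cite{FW}. The sequence $v_k(\cK)$ is log-concave. Its terms are positive multiples of mixed volumes of $\cK\cap\cB$ and $\cK^*\cap\cB$, so they are all positive if both cones have interior. In that case the tail sequence $U_\cK$ is log-concave too.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop.elliptic}}

The polar cone is $\cE^*=\{(y_0,y):y_0+\|Dy\|\leq0\}$.
By the Moreau decomposition, the points $g\notin\cE\cup\cE^*$ correspond bijectively to the pairs $(\rho,y)\in(0,\infty)\times(\R^n\setminus\{0\})$ through
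\[
\Pi_{\cE^*}g=(-h,y),\qquad\Pi_\cE g=\rho\,(h,D^2y),\qquad h:=\|Dy\|.
\]
Thus $g=((\rho-1)h,(I+\rho D^2)y)$, and
\begin{equation}\label{eq.norm}
\|g\|^2-2\beta F_\cE(g)=\|\Pi_{\cE^*}g\|^2+z^{-2}\|\Pi_\cE g\|^2=\sum_jy_j^2(1+a_j^2)(1+\rho^2z^{-2}a_j^2).
\end{equation}
Taking a Schur complement, the Jacobian of $(\rho,y)\mapsto g$ is
\[
\Jac(\rho,y)=\det(I+\rho D^2)\Big(h-\frac{\rho-1}h\sum_j\frac{a_j^4y_j^2}{1+\rho a_j^2}\Big)
=\frac1h\sum_ja_j^2(1+a_j^2)y_j^2\prod_{l\neq j}(1+\rho a_l^2).
\]
Define an integer-valued variable $X$ by $\E[z^X\mid g]=\Jac(z\rho,y)/\Jac(\rho,y)$.
Given $g$, it is obtained by picking a random index $j$ and then adding independent Bernoulli variables with odds $\rho a_l^2$, $l\neq j$.

Call a function $\phi\geq0$ \emph{admissible} if it vanishes almost everywhere on $\cE\cup\cE^*$ and has the form $\rho\,\phi_1(y)$ elsewhere.
For such $\phi$, \eqref{eq.norm} and the substitution $\rho\mapsto z\rho$ give $\E[\phi e^{\beta F_\cE}]=z^2\E[\phi z^X]$, that is,
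\begin{equation}\label{eq.key}
\E\big[\beta\phi e^{\beta F_\cE}\big]=\frac{z^2-1}2\,\E\big[\phi z^X\big].
\end{equation}
Admissible functions arise as follows.
If an elliptic cone depends smoothly on a parameter, then $F_\cE(g)$ is locally Lipschitz in that parameter.
Its derivative vanishes in the interiors of $\cE$ and $\cE^*$.
For $g\notin\cE\cup\cE^*$, the envelope theorem shows that the derivative is $2\|\Pi_\cE g\|$ times the inward normal velocity of $\partial\cE^*$ at $\Pi_{\cE^*}g$.
So the positive and negative parts of the derivative are admissible.

\medskip
\noindent\emph{Part (a).}
If $M>n$, all three quantities vanish, so let $1\leq M\leq n$.
The function $\tau(r):=T_{\cE_{ra}}(M)$ increases from $0$ to $1$ on $(0,\infty)$, as the cone opens from a ray to a half-space.
In the coordinates of $\cE_{ra}$, the envelope formula reads $r\,\partial_rF_{\cE_{ra}}=2\rho\|rDy\|^2$.
Differentiate the Steiner formula in $r$, and compare coefficients in~\eqref{eq.crofton} and~\eqref{eq.key}.
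This gives
\[
r\tau'(r)=\E\big[2\rho\|rDy\|^2\,\mathbf 1_{X=M-1}\big].
\]
Let $b_j$ be the elementary symmetric polynomial of degree $M-1$ in $(a_l^2)_{l\neq j}$.
The right-hand side equals
\[
\frac{2r^{2M+1}}{(2\pi)^{N/2}}\int_0^\infty\!\!\int_{\R^n}\rho^M\|Dy\|\sum_jb_ja_j^2(1+r^2a_j^2)y_j^2\,
\exp\Big(-\frac12\sum_ly_l^2(1+r^2a_l^2)(1+\rho^2r^2a_l^2)\Big)dy\,d\rho.
\]
Substitute $s=\rho r$ and $\xi_l=y_l\sqrt{(1+r^2a_l^2)(1+s^2a_l^2)}$.
We obtain $\tau'(r)=\psi(r)r^{M-1}/G_a(r)$, where
\[
\psi(r)=c_a\int_0^\infty\frac{s^M}{G_a(s)}\,
\E\bigg[\Big(\sum_l\frac{a_l^2\xi_l^2}{(1+r^2a_l^2)(1+s^2a_l^2)}\Big)^{1/2}\sum_j\frac{b_ja_j^2\xi_j^2}{1+s^2a_j^2}\bigg]ds.
\]
Here the $\xi_l$ are iid $\mathcal N(0,1)$ and $c_a>0$ does not depend on $r$.
The integrand shows that $\psi(r)$ is nonincreasing and $r\psi(r)$ is nondecreasing.
Therefore the ratio
\[
\frac{\tau(1)}{1-\tau(1)}=\int_0^1\frac{\psi(r)r^{M-1}}{G_a(r)}\,dr\bigg/\int_1^\infty\frac{\psi(r)r^{M-1}}{G_a(r)}\,dr
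\]
can only decrease if $\psi(r)$ is replaced by $\psi(1)$, and can only increase if it is replaced by $\psi(1)/r$.
These are the two inequalities in~(a).

\medskip
\noindent\emph{Part (b).}
Write $g=(g_0,g')$, fix $g'\neq0$, and let $\varphi(g_0):=\|g\|^2/2-\beta F_\cE(g)$.
Then $\varphi'=g_0-2\beta(\Pi_\cE g)_0$.
The coordinate $(\Pi_\cE g)_0$ is nondecreasing and $1$-Lipschitz in $g_0$, so the slopes of $\varphi'$ lie between $1$ and $z^{-2}$.
At the point with $\rho=z^2$ and $y_j=g_j/(1+z^2a_j^2)$, we have $\varphi'=(z^2-1)h-2\beta z^2h=0$.
By~\eqref{eq.norm}, it follows that
\[
\min\varphi=\frac12\sum_j\frac{1+a_j^2}{1+z^2a_j^2}\,g_j^2=\frac12\sum_j\frac{g_j^2}{1-p_j+p_jz^2}.
\]
The slope bounds show that $(2\pi)^{-1/2}\int e^{-(\varphi-\min\varphi)}dg_0$ lies between $1$ and $z$.
Integrating over $g'$, we find that $\E e^{\beta F_\cE}/G_a(z)$ lies between $1$ and $z$.
This is the first claim, and the second follows as $z\to1$.

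\medskip
\noindent\emph{Part (c).}
At $g_0=0$ we have $\rho=1$, so $F_\cE(0,g')=\sum_jp_jg_j^2$ and $(\Pi_\cE(0,g'))_0=H:=(\sum_jp_j(1-p_j)g_j^2)^{1/2}$.
Since $(-1,0)\in\cE^*$, we have $\dist(g,\cE^*)\leq\sqrt{F_\cE(0,g')}+(g_0)_+$, and taking expectations gives the first claim.
By symmetry, $\|\E\Pi_\cE g\|=\E(\Pi_\cE g)_0$, which is within $\E|g_0|\leq1$ of $\E H$.
Finally, $\E H^2=\sigma_a^2$ and $\operatorname{Var}H\leq1$ by the Gaussian Poincar\'e inequality, so $|\E H-\sigma_a|\leq1$.
\qed

\subsection{Reduction to a family of elliptic cones}\label{sec.family}

From now on, $F,T,U,V$ without subscripts refer to $\cC$.

We may assume that $A_1$ and $A_2$ are positive definite, provided we prove the lower bound in Theorem~\ref{thm.eclipse} whenever $T(M)\leq2/3$.
To see this, replace $A_i^2$ by $A_i^2+\epsilon I$ and let $\epsilon\downarrow0$.
The ellipsoids decrease to $S_1$ and $S_2$, so by compactness each $T(M)$ converges, and by~\eqref{eq.crofton} so does the law of $V$.
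The enlargement can only increase $w_\cap$.
It adds $\epsilon I/(t(1-t))$ to $W_t$, so the perturbed sets $J$ increase to $J$ and the perturbed $a_j(t)$ decrease to $a_j(t)$.
Now $G_a(z)$ decreases in $a_j$ for $z<1$ and increases for $z>1$.
Hence $\log_zG_a(z)$ and $B_a(m)$, like $\Delta_a$, are nondecreasing in each $a_j$ and continuous along decreasing limits.
So their infima over $t$ converge as well.

With $A_1,A_2$ positive definite, we have $\cC^*=\{y:\langle y,d\rangle+\|A_1y\|+\|A_2y\|\leq0\}$.
Define $\cC_t\supseteq\cC$ by
\[
\cC_t^*:=\big\{y:\langle y,d\rangle+(y^\top\Sigma_ty)^{1/2}\leq0\big\},
\]
and let $F_t,T_t,U_t,V_t,\delta_t$ refer to $\cC_t$.
The function $y^\top\Sigma_ty$ is jointly convex in $(y,t)$.
So its minimum $\omega(t)$ over the hyperplane $\langle y,d\rangle=-1$ is convex in $t$, and it tends to infinity at $0$ and $1$.
Hence $J=\{\omega<1\}$ is an open interval, and $\cC_t^*\neq\{0\}$ exactly for $t\in\bar J=[t_-,t_+]\subset(0,1)$.
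The section of $\cC_t^*$ by this hyperplane is an ellipsoid that varies continuously on $\bar J$ and shrinks to a point at the endpoints.
Thus $F_t(g)$ is continuous on $\bar J$.
For $t\in J$, the cone $\cC_t^*$ is one nappe of $\{y^\top W_ty\leq0\}$, and $\lambda_1(t)>0$.
Diagonalizing $W_t$ shows that $\cC_t$ is a rotation of $\cE_{a(t)}$.

Given $g$, put $y:=\Pi_{\cC^*}g$.
If $y\neq0$, then the infimum in~\eqref{eq.inf} is attained at $\hat t:=\|A_1y\|/(\|A_1y\|+\|A_2y\|)$.
So $y\in\cC_{\hat t}^*$, $\hat t\in\bar J$ and $F_{\hat t}(g)=F(g)$.
If $y=0$, then $F_t(g)=F(g)$ for all $t$.
Define closed sets
\[
E_t^\pm:=\big\{g:\pm\big((1-t)\|A_1y\|-t\|A_2y\|\big)\geq0\big\}.
\]
Thus $E_t^+$ is the event that $\hat t\geq t$ or $y=0$, and $E_t^-$ is the event that $\hat t\leq t$ or $y=0$.

\begin{lemma}\label{lem.geometry}
For all $g\in\R^N$ and $t\in\bar J$, the following hold.
\begin{itemize}
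\item[(i)] If $y\neq0$, then $s\mapsto F_s(g)$ is nonincreasing on $[t_-,\hat t\,]$ and nondecreasing on $[\hat t,t_+]$.
\item[(ii)] $F_t(g)-F(g)\leq\max_\pm\dist^2(g,E_t^\pm)$.
\item[(iii)] $\|\Pi_{\cC_t}g-\Pi_\cC g\|^2\leq F_t(g)-F(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s_1<s<s_2$ and $y_i\in\cC_{s_i}^*$.
We claim that the segment $[y_1,y_2]$ meets $\cC_s^*$.
This is clear if some $y_i$ is zero.
Otherwise, rescale them so that $\langle y_i,d\rangle=-1$.
By joint convexity, a convex combination of the rescaled points lies in $\cC_s^*$, and a positive multiple of it lies on the original segment.
Taking $y_i=\Pi_{\cC_{s_i}^*}g$ gives $F_s\leq\max(F_{s_1},F_{s_2})$.
Since $\hat t$ is a minimizer, (i) follows.

(ii) Let $g^\circ\in E_t^+\cap E_t^-$, $x^\circ:=\Pi_\cC g^\circ$ and $u:=g-g^\circ$.
Then $g^\circ-x^\circ\in\cC_t^*$, so $F_t(g)\leq\|x^\circ+u\|^2$.
As $F$ is convex with gradient $2x^\circ$ at $g^\circ$, we also have $F(g)\geq\|x^\circ\|^2+2\langle x^\circ,u\rangle$.
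Hence $F_t(g)-F(g)\leq\|u\|^2$.
The closed sets $E_t^\pm$ cover $\R^N$, so any segment from one to the other meets their intersection.
Thus $\dist(g,E_t^+\cap E_t^-)=\max_\pm\dist(g,E_t^\pm)$.

(iii) The point $y_t:=\Pi_{\cC_t^*}g$ lies in the convex set $\cC^*$, so $\|g-y_t\|^2\geq\|g-y\|^2+\|y-y_t\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.transition}}

The main step is to show that one member of the family nearly matches $\cC$.

\begin{lemma}\label{lem.waist}
For $0<z\neq1$, we have $0\leq\inf_{t\in J}\log_z\E z^{V_t}-\log_z\E z^V\leq1$.
\end{lemma}

\begin{proof}
The left inequality holds because $F_t\geq F$ and $\beta$ has the sign of $\log z$.
For the right one, by continuity it suffices to find a suitable $t\in\bar J$.

If $z>1$, let $\mu_t$ be the probability measure proportional to $e^{\beta F_t}\gamma$, and put $L:=z$.
If $z<1$, let $\mu_t$ be proportional to $e^{\beta F}\gamma$ for every $t$, and put $L:=1$.
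In both cases isoperimetry applies to $\mu_t$ with this $L$.
For $z<1$ this is the convexity of $F$, and for $z>1$ it follows from
\[
\tfrac12\|g\|^2-\beta F_t(g)=\tfrac1{2z^2}\|g\|^2+\beta\dist^2(g,\cC_t).
\]

By Fatou's lemma, the two sets $\{t\in\bar J:\mu_t(E_t^\pm)\geq1/2\}$ are closed.
They cover $\bar J$, and both are nonempty since $E_{t_-}^+=E_{t_+}^-=\R^N$.
So they share a point $t$.
For this $t$, Lemma~\ref{lem.geometry}(ii) and isoperimetry give
\[
\mu_t\{F_t-F>r^2\}\leq2\Pr(L\xi>r)=\Pr(L^2\xi^2>r^2)\qquad(r\geq0).
\]
Therefore
\[
\int e^{-|\beta|(F_t-F)}\,d\mu_t\geq\big(1+2|\beta|L^2\big)^{-1/2}=\min(z,1/z).
\]
By the Steiner formula, the left-hand side is $\E z^V/\E z^{V_t}$ if $z>1$, and $\E z^{V_t}/\E z^V$ if $z<1$.
\end{proof}

Lemma~\ref{lem.waist} and Proposition~\ref{prop.elliptic}(b) give the last assertion of the theorem.
As $z\to1$, we have $\log_z\E z^V\to\delta(\cC)$, and $\log_zG_t(z)\to\Delta_t$ uniformly in $t$, because the $p_j$ lie in $[0,1]$.
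Hence $|\delta(\cC)-\Delta|\leq1$.
The bounds on $w_\cap^2$ follow from $w_\cap^2\leq\delta(\cC)\leq w_\cap^2+1$.
Finally, $w_\cap\leq\E\|\Pi_{\cC_t}g\|$ for each $t\in J$, and Proposition~\ref{prop.elliptic}(c) gives the bound on $w_\cap$.
\qed

\subsection{Proof of Theorem~\ref{thm.eclipse}}

For $t\in J$, we have $T(M)\leq T_t(M)\leq B_t(M-1)$, which is the upper bound.
The estimates for $M(\eta)$ follow from the two probability bounds and the monotonicity of $B$.
It remains to prove the lower bound.
Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

Fix $t_*\in J$ with $\Delta_{t_*}\leq\Delta+1$, and put $\sigma:=\sigma_{t_*}$.
By Lemma~\ref{lem.geometry}(iii), $\|\E\Pi_{\cC_t}g-\E\Pi_\cC g\|^2\leq\delta_t-\delta(\cC)\leq\Delta_t-\Delta+2$.
Applying this and Proposition~\ref{prop.elliptic}(c) at $t$ and at $t_*$ gives
\begin{equation}\label{eq.sigma}
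|\sigma_t-\sigma|\leq C+\sqrt{\Delta_t-\Delta}\qquad(t\in J).
\end{equation}

\begin{lemma}\label{lem.tilt}
Let $t\in J$ and $0\leq\theta\leq1$, and let $\widetilde V$ have law proportional to $e^{\theta k}v_k(\cC_t)$.
Then
\[
\theta\Delta_t\leq\log\E e^{\theta V_t}\leq\theta(\Delta_t+1)+C\theta^2\sigma_t^2,
\]
and there is a number $x$ with $|x-\Delta_t|\leq C\theta\sigma_t^2$ and $\E|\widetilde V-x|\leq C(1+\sigma_t)$.
\end{lemma}

\begin{proof}
The function $\Lambda(u):=\log G_t(e^u)$ satisfies $\Lambda(0)=0$, $\Lambda'(0)=\Delta_t$ and $0\leq\Lambda''(u)\leq2e^{2|u|}\sigma_t^2$.
By Proposition~\ref{prop.elliptic}(b), $\log\E e^{uV_t}-\Lambda(u)$ lies between $0$ and $u$.
This gives the first claim.
With $x:=\Lambda'(\theta)$ and $s=\pm1/(1+\sigma_t)$, it also gives
\[
\log\E e^{s(\widetilde V-x)}\leq\Lambda(\theta+s)-\Lambda(\theta)-s\Lambda'(\theta)+2\leq C,
\]
which implies the second.
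\end{proof}

The next lemma says that the discrepancy between $\cC$ and a nearly optimal $\cC_t$ is spread over at least about $\sigma$ values of $k$.

\begin{lemma}\label{lem.spread}
Suppose that $\sigma$ exceeds a large absolute constant.
Let $t_0\in J$ and $k\in\mathbb Z$ satisfy $\Delta_{t_0}\leq\Delta+\sigma^2/50$ and $|k-\Delta|\leq\sigma^2/50$.
Then $R:=U_{t_0}-U$ satisfies
\[
R(k)z^k\leq\frac C\sigma\sum_iR(i)z^i+Ce^{-\sigma^2/200}z^k\qquad\text{for all }z>1.
\]
\end{lemma}

\begin{proof}
Let $\phi_t\geq0$ be the negative part of $\partial_tF_t$ for $t>t_0$, and its positive part for $t<t_0$.
It is admissible for $\cC_t$, and Lemma~\ref{lem.geometry}(i) gives
\[
e^{\beta F_{t_0}}-e^{\beta F}=\int_J\beta\phi_te^{\beta F_t}\,dt.
\]
Let $X_t$ be the variable $X$ of the cone $\cC_t$.
Take expectations, apply~\eqref{eq.key} and compare coefficients with~\eqref{eq.crofton}.
This gives $T_{t_0}(M)-T(M)=\int_J\E[\phi_t\mathbf 1_{X_t=M-1}]\,dt$.
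So if $Y_t$ is the sum of $X_t+1$ and an independent fair Bernoulli variable, then
\begin{equation}\label{eq.mixture}
R(i)=\int_J\E\big[\phi_t\mathbf 1_{Y_t=i}\big]\,dt\qquad(i\in\mathbb Z).
\end{equation}
Call $t$ \emph{good} if $\Delta_t\leq\Delta+\sigma^2/25$.
We bound the good and the remaining parts of this integral at $i=k$.

Let $t$ be good, so that $\sigma_t\geq3\sigma/4$ by~\eqref{eq.sigma}.
Condition on $g$ and on the omitted index $j$, and tilt the law of $Y_t$ by $z^{Y_t}$.
The tilted variable $\widetilde Y$ is $1$ plus a sum of independent Bernoulli variables with odds $z$ and $z\rho a_l^2$, $l\neq j$.
Let $\alpha$ and $w$ be its mean and variance.
Multiplying the odds $a_l^2$ by $z\rho$ moves all the $p_l$ in the same direction, and $p\mapsto p(1-p)$ is $1$-Lipschitz.
Hence $|w-\sigma_t^2|\leq|\alpha-\Delta_t|+C$, and so
\[
w+|\alpha-k|\geq\sigma_t^2-|k-\Delta_t|-C\geq\sigma^2/3.
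\]
If $w\geq\sigma^2/6$, then Fourier inversion and the bound $e^{-w(1-\cos u)}$ on the modulus of the characteristic function give $\Pr(\widetilde Y=k)\leq C/\sigma$.
Otherwise $|\alpha-k|\geq\sigma^2/6>w$, and Chebyshev's inequality gives the same bound.
Undoing the tilt and averaging over $j$, we get
\[
\Pr(Y_t=k\mid g)\,z^k\leq\frac C\sigma\,\E[z^{Y_t}\mid g].
\]
By~\eqref{eq.mixture}, the good $t$ contribute at most $(C/\sigma)\sum_iR(i)z^i$ to $R(k)z^k$.

Now suppose that some $t>t_0$ in $J$ is not good.
Let $t_1>t_0$ be the first point with $\Delta_{t_1}=\Delta+\sigma^2/25$.
Lemma~\ref{lem.geometry} gives $F_{t_1}\leq F_{t_0}+\dist^2(g,E_{t_1}^+)$, by part~(i) on $E_{t_1}^+$ and by part~(ii) elsewhere.
By Talagrand's inequality,
\[
\sigma^2/50-1\leq\delta_{t_1}-\delta_{t_0}\leq2\log\big(1/\gamma(E_{t_1}^+)\big).
\]
So $\gamma(E_{t_1}^+)\leq Ce^{-\sigma^2/100}$, and in particular $\gamma(E_{t_1}^-)\geq1/2$.
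The integral $\int_{t_1}^{t_+}\phi_t\,dt$ vanishes on $E_{t_1}^-$, and elsewhere it is at most $F_{t_1}-F\leq\dist^2(g,E_{t_1}^-)$.
By Cauchy--Schwarz and isoperimetry,
\[
\int_{t_1}^{t_+}\E\phi_t\,dt\leq\Big(\gamma(E_{t_1}^+)\,\E\dist^4(g,E_{t_1}^-)\Big)^{1/2}\leq Ce^{-\sigma^2/200}.
\]
The range $t<t_0$ is symmetric.
\end{proof}

We will show that there is an absolute integer $C_1\geq1$ such that, for every integer $\ell$,
\begin{equation}\label{eq.goal}
U(\ell)\leq2/3\quad\Longrightarrow\quad U_t(\ell+C_1)\leq U(\ell)\ \text{ for some }t\in J.
\end{equation}
This suffices.
Indeed, if $T(M)\leq2/3$, then~\eqref{eq.goal} with $\ell=M+1$ and $C_0:=C_1+1$ gives
\[
B_t(M+C_0)\leq T_t(M+C_0)\leq U_t(M+C_0)\leq U(M+1)\leq T(M).
\]

The implication is trivial for $\ell\geq N$.
So let $\ell<N$, and put $z=e^\theta:=U(\ell)/U(\ell+1)$.
We first check that
\begin{equation}\label{eq.theta}
\theta\geq c/(1+\sigma).
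\end{equation}
Since $|\E V-\Delta|\leq1$ and $U\leq U_{t_*}$, Lemma~\ref{lem.tilt} with no tilt gives
\[
\E|V-\Delta|\leq b:=1+2\,\E(V_{t_*}-\Delta)_+\leq C(1+\sigma).
\]
By Markov's inequality, $U(k)\geq3/4$ for $k\leq\Delta-4b$ and $U(k)\leq1/4$ for $k\geq\Delta+4b$.
So $\log U$ drops by at least $\log(9/8)$ over at most $8b+2$ steps that end at or before $\ell$.
Now~\eqref{eq.theta} follows from the concavity of $\log U$.

By Lemma~\ref{lem.waist}, we can choose $t_0\in J$ with $\E z^{V_{t_0}}\leq z^2\E z^V$.
Consider the log-concave sequences
\[
f_k:=U(k)z^k\ \leq\ \bar f_k:=U_{t_0}(k)z^k,\qquad k\in\mathbb Z.
\]
By the choice of $z$, the maximum of $f$ is $f_\ell$.
Let $k_*$ maximize $\bar f$, and put $Z:=\sum_k\bar f_k=\frac z{z-1}\E z^{V_{t_0}}$.
The same identity for $f$ gives $\sum_kf_k\geq z^{-2}Z$.
It is enough to prove that
\begin{equation}\label{eq.peak}
\bar f_{k_*}\leq z^{C_1}f_\ell,
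\end{equation}
since then $\bar f_{\ell+C_1}\leq z^{C_1}f_\ell$, which is~\eqref{eq.goal}.
Let $\theta_0$ be a small absolute constant, determined in Case~2.

\medskip
\noindent\emph{Case 1: $\theta\geq\theta_0$.}
By log-concavity, $\sqrt{\bar f_{k_*}\bar f_{k_*+i}}\leq\bar f_{k_*+i'}$, where $i'$ is $i/2$ rounded toward zero.
Summing over $i$ gives $\sum_k\sqrt{\bar f_{k_*}\bar f_k}\leq3Z$.
Since $f_k\leq\sqrt{f_\ell\bar f_k}$, we get
\[
z^{-2}Z\leq\sum_kf_k\leq3Z\sqrt{f_\ell/\bar f_{k_*}}.
\]
So $\bar f_{k_*}\leq9z^4f_\ell$, and~\eqref{eq.peak} holds once $C_1\geq4+(\log9)/\theta_0$.

\medskip
\noindent\emph{Case 2: $\theta<\theta_0$.}
Here the constants $c$ and $C$ do not depend on $\theta_0$.
By~\eqref{eq.theta}, taking $\theta_0$ small makes $\sigma$ as large as we like, and $\theta\sigma\geq c$.
Lemma~\ref{lem.tilt} gives
\[
\theta\Delta_{t_0}\leq\log\E z^{V_{t_0}}\leq2\theta+\log\E z^{V_{t_*}}\leq\theta(\Delta+4)+C\theta^2\sigma^2.
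\]
Hence $\Delta_{t_0}-\Delta\leq C\theta\sigma^2\leq\sigma^2/50$, and $\sigma_{t_0}\leq2\sigma$ by~\eqref{eq.sigma}.
The first inequality in the display also shows that $Z\geq z^\Delta$.

Next we locate $k_*$.
The sequence $\bar f/Z$ is the law of $\widetilde V-\Gamma$, where $\widetilde V$ is as in Lemma~\ref{lem.tilt} at $t_0$, and $\Gamma\geq0$ is an independent geometric variable with mean $1/(z-1)\leq C\sigma$.
So $\E|\widetilde V-\Gamma-x|\leq C\sigma$ for some $x$ with $|x-\Delta|\leq C\theta\sigma^2$.
By Markov's inequality, some $k$ with $|k-x|\leq C\sigma$ has $\bar f_k\geq cZ/\sigma$.
By unimodality, every term between $k$ and $k_*$ is at least this large, so there are at most $C\sigma$ such terms.
Thus
\[
\bar f_{k_*}\geq cZ/\sigma,\qquad|k_*-\Delta|\leq C\theta\sigma^2\leq\sigma^2/50.
\]
Lemma~\ref{lem.spread} now applies at $k_*$, and it gives
\[
\bar f_{k_*}-f_{k_*}\leq\frac C\sigma(1-z^{-2})Z+Ce^{-\sigma^2/200+C\theta^2\sigma^2}Z
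\leq\frac{C\theta}\sigma Z\leq C\theta\bar f_{k_*}.
\]
In the middle step, the exponential is at most $e^{-\sigma^2/400}\leq C/\sigma^2\leq C\theta/\sigma$ once $\theta_0$ is small.
Taking also $C\theta_0\leq1/2$, we conclude that $\bar f_{k_*}\leq f_{k_*}/(1-C\theta)\leq z^{2C}f_\ell$.
This proves~\eqref{eq.peak} and the theorem.
\qed

\end{document}
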